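# The Depth–Size Tradeoff for Multiple Addition in Neural Networks, to Within One Layer

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the number of threshold gates needed to add $n$ $n$-bit numbers (MULTIPLE SUM) in depth $d$, when weights are arbitrary and wires may skip layers. Siu, Roychowdhury, and Kailath showed in 1991 that $O(n^{1+\epsilon})$ gates suffice in a constant depth that grows as $\epsilon$ shrinks. We prove that this tradeoff is inherent and determine it to within one layer: for each fixed $d\ge2$, the minimum size lies between $n^{1+1/(d-1/4)-o(1)}$ and $O(n^{1+1/(d-1)})$. At every such depth, one more layer therefore saves a power of $n$. We also show that $O(n)$ gates suffice if and only if depth $\Omega(\log n)$ is allowed. The lower bounds come from a new restriction method. In its basic form, it shows that in any network of size $s$ and depth $d$, a random restriction that keeps each variable with probability $p$ reduces the expected joint entropy of all gates to $O(sp^{1/(4d)})$. It also gives a direct product theorem: a depth-$d$ network with at most $km^{1/(4d)}/10$ gates computes $k$ disjoint $m$-bit parities on only a $2e^{-k/30}$ fraction of the inputs.**

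***Index Terms*—Depth–size tradeoffs, direct product theorems, multiple addition, neural networks, random restrictions, threshold circuits.**

## I. Introduction

The depth of a network of threshold gates measures its delay, and the number of gates measures its hardware. Siu, Roychowdhury, and Kailath [14] asked how much hardware a small amount of extra delay can save. Their main arithmetic example was the addition of $n$ numbers of $n$ bits, the central step of a parallel multiplier. They reduced its size from $O(n^2)$ to $O(n^{1+\epsilon})$ by allowing depth $O(1/\epsilon)$.

A construction cannot show that the extra depth is needed. The sum has only about $n$ bits, and $O(n)$ gates do suffice in large depth. To our knowledge, it had not been excluded that $O(n)$ gates suffice in depth 3. Later work on this function includes depth-2 networks with polynomial size and weights [13], and lower bounds for monotone majority circuits [4].

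Much more is known about a single parity. With arbitrary weights, the parity of $n$ bits requires $\Omega(n^{1/(2d-2)})$ gates in depth $d$, by a theorem of Impagliazzo, Paturi, and Saks [8]. Zhou and Li [19] recently raised this to $n^{2/(3d-4)}$, up to logarithmic factors. Chen, Santhanam, and Srinivasan [3] obtained average-case bounds from Peres's theorem on noise stability [12].

These arguments fix variables until the gates of a layer become trivial. Each layer of $s$ gates reduces the number of free variables by a power of $s$. An adder has $n^2$ inputs and at least $n$ gates, so almost nothing remains after two layers. Nor can the bounds for separate output bits be added, since one gate may serve many outputs. Bounds on slicing the hypercube [18], [9], [17] apply when the inputs are wired only to the first layer, but the networks of [14] read the inputs in later layers too.

In this paper we leave the gates alive and bound the information that they carry jointly. The resulting estimate plays the role for threshold gates that Håstad's multi-switching lemma [7] plays for AND, OR gates. It treats a whole layer at once, and it fails with exponentially small probability.

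### A. Definitions and Summary of Main Results

A *threshold gate* outputs $\operatorname{sgn}(H)$, where $H$ is an affine function of its inputs with arbitrary real coefficients, and $\operatorname{sgn}(H)$ is 1 if $H\ge0$ and 0 otherwise. A *network* is an acyclic circuit of such gates. Each gate may read any input variables and any earlier gates, and some gates are designated as outputs. The *size* is the number of gates. *Layer $j$* consists of the gates of depth $j$, and $q_j$ is their number. Input bits are encoded as $\pm1$, and $\log$ has base 2.

*Definition:* MULTIPLE SUM maps $n$ numbers of $n$ bits to the binary representation of their sum. We write $M_d(n)$ for the least size of a network of depth at most $d$ that computes it.

*Definition:* A *restriction* $\rho$ fixes some variables to $\pm1$ and leaves the others free. A *$p$-random restriction* independently leaves each variable free with probability $p$, and otherwise gives it a uniform sign. The *state* of a network is the vector of all its gate values. Let $P_\rho(\sigma)$ be the probability of state $\sigma$ when the free variables of $\rho$ are uniform, and put

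$$Z(\rho)=\sum_\sigma\sqrt{P_\rho(\sigma)}.$$

Thus $2\ln Z(\rho)$ is the Rényi entropy of order $1/2$ of the state, which is at least its Shannon entropy.

In Section II we prove that every network of size $s$ and depth $d$ satisfies $\mathbb E\,Z(\rho)\le\exp(sp^{1/(4d)})$ under a $p$-random restriction.

In Section III we deduce the direct product theorem. We also show, for all $d\ge2$ and $n\ge21$, that

$$\tfrac1{10}\,n^{1+1/(4d)}\le M_d(n)\le O\big(n^{1+2/(d-1)}\big).$$

In Section IV we adapt the restriction to the weights of the network and obtain the main result. For each fixed $d\ge2$,

$$n^{1+1/(d-1/4)-o(1)}\le M_d(n)\le O\big(n^{1+1/(d-1)}\big).$$

The lower bound at depth $d$ exceeds the upper bound at depth $d+1$.

Our contribution is the lower bounds. The upper bounds follow from the digit extraction of [14] once exponentially large weights are allowed. Section V lists some open questions.

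## II. Restricting Arbitrary Networks

*Theorem 1:* For every network of size $s$ and depth at most $d$, and every $0<p\le1$, a $p$-random restriction satisfies

$$\mathbb E\,Z(\rho)\le\exp\big(s\,p^{1/(4d)}\big).$$

By Markov's inequality, the entropy of the state exceeds $2sp^{1/(4d)}+2t$ nats with probability at most $e^{-t}$.

For the proof, we let the $N$ inputs range over $\mathbb R^N$. A *$j$-cell* is the set of real inputs on which the first $j$ layers take prescribed values. On a $(j-1)$-cell, each gate of layer $j$ is the sign of an affine function of the inputs. Hence all cells are convex.

Let $w_l\in\mathbb R^s$ list the weights with which variable $l$ enters the gates. Call a subset of $\mathbb R^N$ *visible* if membership of $z$ depends only on $L(z)=\sum_l z_lw_l$. Cells are visible, and so are the zero sets of the affine functions just mentioned.

For a restriction $\rho$ with free set $S$, let $C_\rho\subseteq\mathbb R^S$ be the section of $C\subseteq\mathbb R^N$ determined by the fixed values. For a *radius* $R>0$, define

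$$\Psi_{\rho,R}(C)=\sup_{z\in C_\rho}\exp\left(-\frac{|z|^2}{4R^2}\right),$$

where $|z|$ is the Euclidean norm and $\sup\emptyset=0$. Exponentials of the squared distance to a convex set are familiar from Talagrand's inequality [15].

A *flat* $F$ of codimension $D\ge0$ is the solution set of $D$ equations with independent linear parts. It is *transversal* to $\rho$ if these linear parts remain independent on the free variables. Put $\Psi_{\rho,R}(C;F)=\Psi_{\rho,R}(C\cap F)$ if $F$ is transversal, and $\Psi_{\rho,R}(C;F)=0$ otherwise. Once this quantity is zero, it stays zero under further restriction.

We shall often use the following fact. If $y$ is the point of least norm in the closure of a convex set $Q$, then for all $z\in Q$,

$$\langle y,z\rangle\ge|y|^2,\qquad\text{and hence}\qquad |z|^2\ge|y|^2+|z-y|^2.\tag{1}$$

The first lemma is a weighted form of the usual count of regions in a hyperplane arrangement, in the spirit of Pajor's lemma [11].

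*Lemma 1:* Let the signs of affine functions $H_1,\dots,H_q$ cut a convex set $C$ into pieces $C^\sigma$. Then

$$\sum_\sigma\Psi_{\rho,R}(C^\sigma)\le\sum_J\Psi_{\rho,R}(C;F_J),$$

where $F_J=\{z:H_i(z)=0\text{ for all }i\in J\}$, and $J$ ranges over the index sets with independent linear parts.

*Proof:* Work in $\mathbb R^S$ and write $\psi(Q)=\sup_{z\in Q}e^{-|z|^2/(4R^2)}$. We prove the following by induction on $q$. If a convex set $Q$ lies in an affine subspace $V$, then $\sum_\sigma\psi(Q^\sigma)\le\sum_J\psi(Q\cap F_J)$, where $J$ ranges over the sets whose linear parts are independent along $V$. The lemma is the case $V=\mathbb R^S$.

The case $q=0$ is trivial, and $H_q$ can be dropped if it is constant on $V$. Otherwise let $Q'$ be a piece cut out by $H_1,\dots,H_{q-1}$, and let $Q'_+$, $Q'_-$ be its two parts under $H_q$. A segment from $Q'_+$ to $Q'_-$ meets $\{H_q=0\}$ at a point whose norm is at most the larger norm of its endpoints. Therefore

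$$\psi(Q'_+)+\psi(Q'_-)\le\psi(Q')+\psi(Q'\cap\{H_q=0\}).$$

Sum over $Q'$. Then apply the induction hypothesis to $Q$ in $V$, and to $Q\cap\{H_q=0\}$ in $V\cap\{H_q=0\}$. These account for the sets $J$ without and with $q$, respectively. □

*Definition:* A random procedure that extends $\rho$ to $\rho'$ is a *$(\lambda,a)$-contraction* from radius $R$ to radius $R'$ if

$$\mathbb E\,\Psi_{\rho',R'}(C;F)\le a\,\lambda^D\,\Psi_{\rho,R}(C;F)$$

for every visible convex set $C$ and every visible flat $F$, where $D$ is the codimension of $F$.

Lowering $R'$ preserves this property. When contractions with matching radii are applied in succession, their parameters multiply.

*Lemma 2:* Let the network have depth at most $d$. Start with all variables free, at any radius. Apply a $(\lambda_j,a_j)$-contraction for $j=1,\dots,d$ in succession, ending at radius 1. The final restriction satisfies

$$\mathbb E\,Z(\rho)\le\prod_{j=1}^d a_j\,e^{q_j\lambda_j}.$$

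*Proof:* Let $\Phi_j$ be the sum of $\Psi(C)$ over all $j$-cells, evaluated at the restriction and radius reached after $j$ contractions. Then $\Phi_0=1$.

Apply Lemma 1 to each $(j-1)$-cell and the gates of layer $j$. The contraction property and the inequality $\Psi(C;F)\le\Psi(C)$ give

$$\mathbb E\,\Phi_j\le a_j\sum_{J\subseteq\{1,\dots,q_j\}}\lambda_j^{|J|}\;\mathbb E\,\Phi_{j-1}\le a_j\,e^{q_j\lambda_j}\,\mathbb E\,\Phi_{j-1}.$$

Finally, let $C$ be the $d$-cell of a state $\sigma$ with $P_\rho(\sigma)>0$, and let $y$ be the point of least norm in the closure of $C_\rho$. By (1) and Hoeffding's inequality, $P_\rho(\sigma)\le e^{-|y|^2/2}=\Psi_{\rho,1}(C)^2$. Thus $Z(\rho)\le\Phi_d$. □

*Lemma 3:* A $p$-random restriction of the free variables is a $(p^{1/4},1)$-contraction from radius 1 to radius 1.

*Proof:* Put $\phi(\rho)=\Psi_{\rho,1}(C;F)$, and let $\rho^{l,\varepsilon}$ extend $\rho$ by $x_l=\varepsilon$. We show that

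$$\sum_{l\in S}\left(\frac{\phi(\rho^{l,1})+\phi(\rho^{l,-1})}2-\phi(\rho)\right)\le-\frac D4\,\phi(\rho).\tag{2}$$

This suffices. Fix each free variable to a uniform sign at an independent exponential time of mean 1. By (2), $\frac{d}{dt}\mathbb E\phi\le-\frac D4\mathbb E\phi$, and at time $\ln(1/p)$ we have a $p$-random restriction.

To prove (2), assume $\phi(\rho)>0$. Let $y$ be the point of least norm in the closure of $Q=(C\cap F)_\rho$, and let $V$ be the direction space of $F_\rho$. Let $h_l$ be the squared length of the projection of the $l$th unit vector onto $V^\perp$. By transversality, $\sum_{l\in S}h_l=D$. It is therefore enough to show

$$\tfrac12\big(\phi(\rho^{l,1})+\phi(\rho^{l,-1})\big)\le(1-h_l/4)\,\phi(\rho).\tag{3}$$

Write $h=h_l$. If $h=1$, fixing $x_l$ destroys transversality, and the left side is zero.

If $h<1$, take $z\in Q$ with $z_l=\varepsilon$. Since $z-y\in V$, the Cauchy–Schwarz inequality gives $|z-y|^2\ge(\varepsilon-y_l)^2/(1-h)$. Deleting coordinate $l$ lowers $|z|^2$ by 1. By (1), the left side of (3) is at most $\Gamma(b)\phi(\rho)$, where

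$$b=\frac1{4(1-h)},\qquad\Gamma(b)=\sup_{v\ge0}\ \frac{e^{1/4}}2\left(e^{-b(1-v)^2}+e^{-b(1+v)^2}\right).$$

The function $\Gamma$ is nonincreasing. There are three cases.

1. If $h\le1/2$, then $b\le1/2$, and $e^{-bv^2}\cosh(2bv)\le e^{-bv^2+2b^2v^2}\le1$. Hence
$$\Gamma(b)\le e^{1/4-b}\le\frac1{b+3/4}=1-\frac h{4-3h}\le1-\frac h4.$$
2. If $1/2\le h\le3/4$, then $\Gamma(b)\le\Gamma(1/2)\le e^{-1/4}<13/16\le1-h/4$.
3. If $h\ge3/4$, then $b\ge1$. Considering $v\ge1/2$ and $v\le1/2$ separately gives
$$\Gamma(1)\le\tfrac12e^{1/4}\max\{1+e^{-9/4},\ e^{-1/4}+e^{-1}\}<\tfrac34.$$

This proves (3). □

*Proof of Theorem 1:* A $p$-random restriction is a succession of $d$ independent $p^{1/d}$-random restrictions. Apply Lemmas 2 and 3. □

## III. Direct Products and Multiple Sum at Every Depth

*Definition:* Arrange $mk$ variables in $k$ columns of $m$ variables. A multioutput function is *column-injective* if it is injective under every restriction that leaves at most one variable of each column free.

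The vector of the $k$ column parities is column-injective. So is MULTIPLE SUM, with $k=m=n$ and one column for each bit position, because different columns carry different powers of 2.

*Theorem 2:* Let $f$ be column-injective. A network of depth at most $d$ and size at most $km^{1/(4d)}/10$ computes all outputs of $f$ correctly on at most a $2e^{-k/30}$ fraction of the inputs.

*Proof:* Suppose that $\nu$ columns contain a free variable of $\rho$. Choose one free variable in each of them and condition on the rest. This shows that each value of $f$ has probability at most $2^{-\nu}$ under $\rho$. The state determines the output of the network, so

$$\Pr[\text{correct}\mid\rho]\le\sum_\sigma\min\{P_\rho(\sigma),2^{-\nu}\}\le2^{-\nu/2}Z(\rho).\tag{4}$$

Take $p=1/m$. Each column independently keeps a free variable with probability at least $1-1/e$. Hoeffding's inequality gives $\Pr[\nu<k/2]\le e^{-k/30}$. By Theorem 1, the overall probability of a correct output is at most

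$$e^{-k/30}+2^{-k/4}e^{k/10}\le2e^{-k/30}.\qquad\square$$

The next construction uses the digit extraction of [14, Lemma 3] and Minnick's telescoping sums [10].

*Theorem 3:* For all $n,d\ge2$, we have both $M_d(n)=O(d\,n^{1+1/(d-1)})$ and $M_d(n)=O(n^{1+2/(d-1)})$, with absolute constants.

*Proof:* Let $c_j$ be the number of ones in bit position $j$, with $c_j=0$ for $j\ge n$. The sum has at most $2n$ bits. Divide them into blocks of length $b\le\lceil\log n\rceil$. The block starting at position $i$ consists of the $b$ lowest bits of $\lfloor Y_0\rfloor$, where

$$Y_0=2^{-i}\sum_{j<i+b}2^jc_j\in[0,n2^b)$$

is an affine function of the inputs.

Let $r$ be the least power of 2 with $r^{d-1}\ge n2^b$. For $t=1,\dots,d-1$, layer $t$ contains the gates

$$\operatorname{sgn}\big(Y_{t-1}-a\,r^{d-1-t}\big),\qquad a=1,\dots,r-1.$$

We obtain $Y_t$ from $Y_{t-1}$ by subtracting $r^{d-1-t}$ times the sum of these gates. By induction, this sum is the $t$th most significant base-$r$ digit of $\lfloor Y_0\rfloor$.

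By telescoping, any function of a digit is an affine function of its $r-1$ gates. One more gate therefore gives each output bit. The total size is

$$O\big(n+(n/b)\,d\,(n2^b)^{1/(d-1)}\big).$$

Take $b=1$ for the first bound. For the second, take $b=\lceil\log n\rceil$. If $d>b+1$, use the network of depth $b+1$, which has size $O(n)$. □

*Corollary 1:* For $d\ge2$ and $n\ge21$, we have $\frac1{10}n^{1+1/(4d)}\le M_d(n)\le O(n^{1+2/(d-1)})$. In particular, $M_{d(n)}(n)=O(n)$ if and only if $d(n)=\Omega(\log n)$.

## IV. The Tradeoff at Constant Depth

*Theorem 4:* Fix $d\ge2$ and $0<\alpha<1/(d-1/4)$. For all sufficiently large $n$, every column-injective function on an $n\times n$ array with at most $2n$ outputs requires more than $n^{1+\alpha}$ gates in depth $d$.

Uniform signs move a sum of $m$ bits by only about $\sqrt m$. To use more of its range, we correlate the signs. We choose a random fractional point suited to the weights and round it, treating very large weights separately.

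This general plan comes from work on slicing the hypercube [18], [9] and is also used in [19]. Xie [17] combines it with discrepancy rounding and with phases of ratio $\exp(\Theta(\sqrt{\log n}))$, as we do. The new requirement here is a gain exponential in the codimension of a flat, valid inside any visible convex set.

### A. Tools

We use four published results.

**(T1) Reweighting** [5, Lemma 1]. Let $w_l$ be finitely many vectors in a space of dimension at most $s$, and let $R>0$. There are $r_l\in[0,1]$, all but at most $sR^2$ of them equal to 1, with the following property. Put $u_l=r_lw_l$, and give the span $U$ of the $u_l$ the inner product in which $\sum_lu_lu_l^T=I$. Then $|u_l|\le1/R$ for all $l$.

**(T2) Matrix Chernoff bound** [16]. In this setting, select each index independently with probability $1/T$. The sum of $u_lu_l^T$ over the selected indices is at most $(2/T)I$, except with probability at most $(\dim U)(e/4)^{R^2/T}$.

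**(T3) Gram–Schmidt walk** [2]. Given vectors $w_l$ of norm at most 1 and numbers $\beta_l\in[-1,1]$, there are random signs $x_l$ such that $\zeta=\sum_l(x_l-\beta_l)w_l$ satisfies $\mathbb E\,e^{\langle v,\zeta\rangle}\le e^{20|v|^2}$ for every $v$.

**(T4) Geometric Brascamp–Lieb inequality** [1]. Let $v_i\in\mathbb R^D$ be nonzero with $\sum_iv_iv_i^T=I$. Put $h_i=|v_i|^2$, so that $\sum_ih_i=D$. For nonnegative measurable $f_i$ and standard Gaussians $\gamma\in\mathbb R^D$ and $\gamma_1\in\mathbb R$,

$$\mathbb E\prod_if_i(\langle\gamma,v_i\rangle)\le\prod_i\Big(\mathbb E\,f_i\big(\sqrt{h_i}\,\gamma_1\big)^{1/h_i}\Big)^{h_i}.$$

### B. A Restriction Adapted to the Weights

For the rest of this section, $n$ is sufficiently large and the network has $n^2$ inputs and at most $s$ gates, where $s\ge n$. Put

$$\kappa=\log n,\qquad T=2^{\lceil\sqrt{\log n}\,\rceil}.$$

*Lemma 4:* Suppose that $R\ge5T$, that $|S|\ge2sR^2$, and that $S$ has at most $m$ variables in each column. Then there is a set $S'\subseteq S$ with the following properties.

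1. $|S'|\ge|S|/(4T)$, and $S'$ has at most $2m/T$ variables in each column.
2. Some random assignment to $S\setminus S'$ is a $(16\kappa/T,2)$-contraction from radius $R$ to radius $R'=R/\sqrt T$, for every restriction with free set $S$.

*Proof:* We construct the assignment, bound the relevant expectation in two ways, and combine the bounds.

*Step 1: The assignment.* Apply (T1) to the vectors $w_l$, $l\in S$. Norms and projections in $U$ refer to the inner product of (T1). Sample $S$ at rate $1/T$, and let $S'$ consist of the sampled indices with $r_l=1$.

At least half of $S$ has $r_l=1$. Moreover, $m\ge|S|/n\ge R^2$ and $R^2/T\ge T$. By (T2) and the scalar Chernoff bounds, we can fix a choice of $S'$ that satisfies property 1 and

$$A':=\sum_{l\in S'}u_lu_l^T\preceq\frac2T\,I.\tag{5}$$

Split $S\setminus S'$ into $G=\{l:r_l>1/R\}$ and $B=\{l:r_l\le1/R\}$. The variables of $B$ receive independent uniform signs.

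For $l\in G$, the vector $w_l$ lies in $U$ and has norm at most 1. Put

$$\Lambda=R/\kappa,\qquad A=\sum_{l\in G}u_lu_l^T,\qquad\beta_l=\Lambda r_l\langle u_l,g\rangle,$$

where $g$ is a standard Gaussian in $U$, conditioned on $|\beta_l|\le1$ for all $l\in G$. This event has probability at least $1-2n^2e^{-\kappa^2/2}\ge1/2$. Removing the conditioning from the expectation of a nonnegative quantity thus costs at most a factor of 2.

Given $g$, round $\beta$ by (T3), independently of the signs on $B$. Then

$$\sum_{l\in G}x_lw_l=\Lambda Ag+\zeta.$$

Now fix a visible convex set $C$ and a visible flat $F$ of codimension $D$. Write

$$\psi=\Psi_{\rho,R}(C;F),\qquad X=\mathbb E\,\Psi_{\rho',R'}(C;F).$$

We may assume that $\psi>0$ and that $F$ remains transversal on $S'$, since otherwise $X=0$.

*Step 2: A bound in terms of $\psi$.* Let $y$ be the point of least norm in the closure of $(C\cap F)_\rho$. By visibility, this set is invariant under translation by the kernel of $z\mapsto\sum_{l\in S}z_lw_l$. Hence $y$ is orthogonal to that kernel, and $y_l=\varphi(w_l)$ for some linear functional $\varphi$. If $v\in U$ represents $\varphi$ on $U$, then

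$$|v|^2=\sum_{l\in S}\langle v,u_l\rangle^2=\sum_{l\in S}r_l^2y_l^2\le|y|^2.$$

Consider

$$Y=\sum_{l\in S\setminus S'}x_ly_l=\Lambda\langle v,Ag\rangle+\langle v,\zeta\rangle+\sum_{l\in B}x_ly_l.$$

Since $0\preceq A\preceq I$, we have $\mathbb E\,e^{\mu Y}\le2\exp\big(\mu^2(\Lambda^2+41)|y|^2/2\big)$ for $\mu\ge0$.

By (1), every $z\in(C\cap F)_{\rho'}$ satisfies $|y||z|\ge|y|^2-Y$. Consequently,

$$\frac{|z|^2}{4R'^2}\ge\mu|y||z|-\mu^2R'^2|y|^2\ge\mu(|y|^2-Y)-\mu^2R'^2|y|^2.$$

For large $n$ we have $R'^2+(\Lambda^2+41)/2\le\Lambda^2$, so $X\le2\exp\big(-(\mu-\mu^2\Lambda^2)|y|^2\big)$. Taking $\mu=1/(2\Lambda^2)$ gives

$$X\le2\psi^{\kappa^2}.\tag{6}$$

*Step 3: A bound in terms of $D$.* We use a Fourier argument of the kind introduced by Halász [6].

By visibility, $F=\{z:\Pi L(z)=\theta\}$ for a linear map $\Pi$ into $\mathbb R^D$. Transversality on $S'$ implies that $\Pi$ maps $U$ onto $\mathbb R^D$. Let $U_0$ be the orthogonal complement of $U\cap\ker\Pi$ in $U$, and let $P$ be the projection onto $U_0$. Then $\dim U_0=D$.

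Condition on the signs with $r_l=0$, and remove their indices from $B$. Put $\xi=\Lambda Ag+\sum_{l\in B}x_lw_l$. There is now a fixed $\theta'\in U_0$ such that every $z\in F_{\rho'}$ satisfies

$$P\Big(\xi+\zeta+\sum_{l\in S'}z_lu_l\Big)=\theta'.$$

Let $\tau=T/(\sqrt8R)$, so that $\tau^2\le1/200$. By (5),

$$\frac{|z|^2}{4R'^2}\ge\tau^2|P\xi+P\zeta-\theta'|^2\ge\frac{\tau^2}2|P\xi-\theta'|^2-\tau^2|P\zeta|^2.$$

Let $\gamma$ be a standard Gaussian in $U_0$. Conditionally on $g$, (T3) gives

$$\mathbb E\,e^{\tau^2|P\zeta|^2}=\mathbb E\,e^{\sqrt2\tau\langle\gamma,\zeta\rangle}\le(1-80\tau^2)^{-D/2}\le2^{D/2}.$$

Remove the conditioning on $g$, and use the identity $e^{-\tau^2|a|^2/2}=\mathbb E\,e^{i\tau\langle\gamma,a\rangle}$ for $a\in U_0$. We obtain

$$X\le2\cdot2^{D/2}\;\mathbb E_\gamma\left[e^{-\tau^2\Lambda^2|A\gamma|^2/2}\prod_{l\in B}\left|\cos\frac{\tau\langle\gamma,u_l\rangle}{r_l}\right|\right].\tag{7}$$

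Define the operator $\Theta$ on $U_0$ by

$$\Theta=P\Big(A^2+\sum_{l\in B}u_lu_l^T\Big)P=P(A^2-A+I-A')P.$$

By (5), $I/2\preceq\Theta\preceq I$. Comparing Gaussian densities, we may replace $\gamma$ by $\Theta^{-1/2}\gamma$ in (7) at the cost of another factor $2^{D/2}$.

Let $(e_i)$ be an orthonormal basis of $U$. The vectors $\Theta^{-1/2}PAe_i$, together with the vectors $\Theta^{-1/2}Pu_l$ for $l\in B$, satisfy the hypothesis of (T4). Zero vectors contribute a factor 1 and are omitted.

A vector of the first kind carries the function $f(t)=e^{-\tau^2\Lambda^2t^2/2}$. Its expectation on the right side of (T4) is

$$(1+\tau^2\Lambda^2)^{-1/2}\le\sqrt8\,\kappa/T.$$

A vector of the second kind has squared length $h\le2/R^2$ and carries $f(t)=|\cos(\tau t/r_l)|$. Let $\chi$ be the density of $\tau\sqrt h\,\gamma_1/r_l$. Since $\chi$ is unimodal, $\sum_{j\in\mathbb Z}\chi(t+\pi j)\le\max\chi+1/\pi$. Also $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. The expectation in (T4) is therefore at most

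$$\sqrt{2\pi h}\left(\max\chi+\frac1\pi\right)=\frac{r_l}\tau+\sqrt{\frac{2h}\pi}\le\frac{\sqrt8}T+\frac2R\le\frac4T.$$

Both kinds of expectation are at most $4\kappa/T$, and the exponents in (T4) sum to $D$. Hence

$$X\le2(8\kappa/T)^D.\tag{8}$$

*Step 4: Combination.* Take the geometric mean of (6) and (8) with weights $\kappa^{-2}$ and $1-\kappa^{-2}$. Since $T^{1/\kappa^2}\le2$, this gives $X\le2(16\kappa/T)^D\psi$. □

### C. The Lower Bound

*Proof of Theorem 4:* Put $K=n^\alpha$, and suppose that a network with at most $s=nK$ gates computes the function. After deleting unused gates, layer $d$ contains only outputs, so $q_d\le2n$. Define

$$R_i^2=\frac{n^2}{2s(4T)^i},$$

and let $t$ be the first index with $R_t<5T$. Then $1\le t=O(\sqrt{\log n})$ and $R_t\ge1$.

Apply Lemma 4 at the radii $R_0,\dots,R_{t-1}$, lowering the radius to $R_{i+1}$ after the application at $R_i$. Its hypothesis holds each time, because after $i$ applications at least $n^2/(4T)^i=2sR_i^2$ variables are free. Finally, lower the radius to 1. The parameters $\lambda$ of these contractions have product

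$$(16\kappa/T)^t=(64\kappa)^t\,\frac{2sR_t^2}{n^2}=K\,n^{-1+o(1)}.$$

Put $\bar m=n/(4T)^t=2KR_t^2\ge2K$. At least $n\bar m$ variables are now free, and no column has more than $8^t\bar m$ of them. Columns with fewer than $\bar m/2$ free variables hold at most $n\bar m/2$ in total. Thus at least

$$k=\frac n{2\cdot8^t}=n^{1-o(1)}$$

columns have at least $K$ free variables.

Next apply a $(1/K)$-random restriction, in $\lceil\log n\rceil$ equal stages. By Lemma 3, these stages are contractions whose parameters $\lambda$ have product $K^{-1/4}$. As in Theorem 2, with probability at least $1/2$ the final restriction leaves a free variable in at least $k/2$ columns. The network is correct on every input, so (4) gives

$$\mathbb E\,Z(\rho)\ge\tfrac12\,2^{k/4}.\tag{9}$$

We now bound the same expectation from above. Define $\delta>0$ by $\alpha(d-1/4)=1-2d\delta$. Every contraction in our sequence has $\lambda\ge1/T$, and the product of all the parameters $\lambda$ is

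$$K^{3/4}n^{-1+o(1)}=K^{-(d-1)}n^{-2d\delta+o(1)}.$$

Divide the sequence into $d$ consecutive groups, and let $\lambda_j$ be the product over group $j$. End each of the first $d-1$ groups as soon as $\lambda_j\le n^{-\delta}/K$, at which point $\lambda_j\ge n^{-\delta}/(KT)$. The total product is small enough for all these groups to be completed, and it leaves $\lambda_d\le n^{-\delta}$. Lemma 2 now yields

$$\mathbb E\,Z(\rho)\le2^t\exp\left(\frac{s\,n^{-\delta}}K+2n^{1-\delta}\right)=2^t\exp(3n^{1-\delta}).$$

For large $n$ this contradicts (9). □

*Corollary 2:* For each fixed $d\ge2$,

$$n^{1+1/(d-1/4)-o(1)}\le M_d(n)\le O\big(n^{1+1/(d-1)}\big),$$

and consequently

$$\frac{M_d(n)}{M_{d+1}(n)}\ge n^{\frac1{d(4d-1)}-o(1)}.$$

*Example:* Up to factors $n^{o(1)}$, the size of MULTIPLE SUM lies between $n^{11/7}$ and $n^2$ in depth 2, between $n^{15/11}$ and $n^{3/2}$ in depth 3, and between $n^{19/15}$ and $n^{4/3}$ in depth 4. □

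*Remark 1:* The bounds of Corollary 2 also hold for $n$ disjoint parities of $n$ bits. The lower bound is Theorem 4. For the upper bound, take $Y_0=c_j$ and $b=1$ in the proof of Theorem 3. Sharing gates among these parities is thus worth less than one extra layer.

*Remark 2:* Theorems 1, 2, and 4 remain true if non-output gates may also be rectified linear units $\max\{0,H\}$. Define the state and the cells by the signs of the arguments $H$. On each $(j-1)$-cell, the arguments in layer $j$ are still affine functions of $L(z)$, and the state still determines the outputs. The proofs use nothing else about the gates.

## V. Concluding Remarks

We have shown that adding $n$ numbers of $n$ bits takes $n^{1+\Theta(1/d)}$ threshold gates in depth $d$, up to constant factors. At constant depth the bounds are close enough to separate every depth from the next. The method follows the convex cells of a network through a restriction, which lets it work when there are too many gates to eliminate.

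We have not found the exact exponent, which we expect to be $1+1/(d-1)$. The gap arises because Lemma 4 needs more free variables than gates, and below that point we use only uniform signs.

Our lower bounds are superlinear in the number of outputs but smaller than the number of inputs. They apply to any multiplier that contains a general MULTIPLE SUM unit. They do not apply to multiplication itself, whose partial products are dependent. Whether multiplication has constant-depth networks with $O(n)$ gates remains open.
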